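\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TCl}{\widehat T}
\DeclareMathOperator{\gph}{gph}

\numberwithin{equation}{section}

\title{A short proof of the linearization theorem for integrably Lipschitz differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider a differential inclusion in $\R^n$ whose right-hand side has nonempty closed values, is measurable in time and is Lipschitz in the state with an integrable modulus. Bivas and Minkov showed that the solutions of its Clarke linearization are Clarke tangent to the set of trajectories issuing from a closed set. They also computed the Clarke tangent cone in $L^\infty\times L^1$ to the set of selections of the graph. We give short proofs of both theorems under the same assumptions. The proofs use only elementary integration theory and Ekeland's variational principle. They need no measurable selection theorem and no subtransversality, and they invoke neither Filippov's theorem nor Treiman's lemma.
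\end{abstract}

\section{Introduction}

The variational equation of a smooth differential equation describes, to first order, the solutions near a given one. For a differential inclusion, the analogous object is obtained by replacing the graph of the right-hand side with a tangent cone. One then has to show that its solutions are tangent to the set of true trajectories.

Theorems of this kind go back to Polovinkin and Smirnov \cite{PS} and to Aubin and Frankowska (see \cite{AuFr90} and \cite[Chapter~10]{AF}). Bivas, Krastanov and Ribarska \cite{BKR} treated the Clarke tangent cone in $L^\infty\times L^1$ for autonomous inclusions. Bivas and Minkov \cite{BM} extended this to measurable dependence on time and a closed set of initial states. Our purpose is to simplify the proofs of the main results of \cite{BM}.

Let $I=[0,T]$, let $C\subset\R^n$ be closed, and consider
\begin{equation}\label{eq:DI}
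\dot x(t)\in F(x(t),t)\ \text{ a.e. on } I,\qquad x(0)\in C.
\end{equation}
The following assumptions on $F:\R^n\times I\rightrightarrows\R^n$ are in force throughout.
\begin{itemize}
\item[(H1)] The values of $F$ are nonempty and closed, and each $F(x,\cdot)$ is measurable; that is, $t\mapsto d(y,F(x,t))$ is measurable for all $x,y\in\R^n$.
\item[(H2)] There is an integrable $l:I\to[0,\infty)$ such that each $F(\cdot,t)$ is $l(t)$-Lipschitz for the Hausdorff distance.
\end{itemize}
Put $L=\int_I l$, $X=L^\infty(I,\R^n)$ and $Y=L^1(I,\R^n)$. As in \cite{BM}, we give $Z=X\times Y$ the norm
\[
\|(x,y)\|=L\|x\|_\infty+\|y\|_1 .
\]
Whenever $l$ or $L$ enters a norm, we take $l>0$. This can be arranged by adding $1$ to $l$, and tangent cones are the same for equivalent norms. With $(Jy)(t)=\int_0^t y(s)\,ds$ and $G_t=\gph F(\cdot,t)$, let
\[
A=\{(a+Jy,y):a\in C,\ y\in Y\},\qquad
B=\{z\in Z: z(t)\in G_t\text{ a.e.}\}.
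\]
Then $Q_C=A\cap B$ consists of the pairs $(x,\dot x)$ in which $x$ is an absolutely continuous solution of \eqref{eq:DI}.

Write $\TCl$ for the Clarke tangent cone. The linearization theorem \cite[Corollary~4.8]{BM} states that, for every $\bar z=(\bar x,\dot{\bar x})\in Q_C$,
\begin{equation}\label{eq:lin}
\begin{aligned}
\TCl_{Q_C}(\bar z)\supseteq\bigl\{(v,\dot v):\ &v\in AC(I,\R^n),\ v(0)\in\TCl_C(\bar x(0)),\\
&(v(t),\dot v(t))\in\TCl_{G_t}(\bar z(t))\text{ a.e.}\bigr\}.
\end{aligned}
\end{equation}
Its companion \cite[Theorem~4.5]{BM} states that, for every $\bar z\in B$,
\begin{equation}\label{eq:cone}
\TCl_B(\bar z)=\bigl\{\zeta\in Z:\zeta(t)\in\TCl_{G_t}(\bar z(t))\text{ a.e.}\bigr\}.
\end{equation}

In \cite{BM}, formula \eqref{eq:cone} rests on Castaing representations, a Scorza Dragoni theorem, measurable selections and Treiman's characterization of the Clarke cone \cite{Treiman}. Inclusion \eqref{eq:lin} then follows from Filippov's theorem \cite{Filippov}, subtransversality of $A$ and $B$, and an intersection rule. Evgeniev and Minkov \cite{EM} prove \eqref{eq:cone} for general measure spaces and separable Banach spaces, and its inclusion ``$\subseteq$'' with no Lipschitz assumption. We do not treat these extensions. Their proof also uses Treiman's lemma and measurable selections, and they reach linearization through subtransversality. For related formulas in Lebesgue spaces, see Giner \cite{Giner} and Evgeniev \cite{E}. The shortest earlier route to \eqref{eq:lin} that we know is the classical scheme of \cite{AuFr90,AF}: dominated convergence, followed by Filippov's theorem. Most of its work lies in the latter, whose usual proof is a successive approximation with a measurable selection at every step.

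We keep the dominated convergence step of that scheme. For the rest, we work only with the scalar function $d(y,F(x,t))$ and its integral $\Phi$, the penalty functional used by Clarke \cite[Chapter~3]{Clarke}. Two short arguments replace the tools listed above.

The first produces exact trajectories (Lemma~\ref{lem:correction}). We take an Ekeland point of a weighted version of $\Phi$ and add a constant vector to its velocity on an arbitrary measurable set. The resulting inequality holds pointwise in time, so a velocity in $F$ can be chosen for each time separately, with no regard to measurability. This suffices for \eqref{eq:lin}, and it also shows that $\Phi$ is exactly the distance to $B$.

The second gives the inclusion ``$\subseteq$'' in \eqref{eq:cone} (Proposition~\ref{prop:down}). The obstacle there is that the step at which tangency fails may depend on time. But finitely many rational steps have a common divisor $h$, and the corresponding difference quotients are averages of quotients with the single step $h$.

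Deriving error bounds from Ekeland's principle is a standard method; see Ioffe's survey \cite{Ioffe}, whose Section~8.8 obtains a Filippov-type theorem from regularity theory. Testing an Ekeland point with variations localized in time goes back to \cite{Ekeland}, and exponential weights go back to Bielecki \cite{Bielecki}.

Section~2 introduces $\Phi$, Section~3 proves the correction lemma, and Section~4 proves \eqref{eq:cone} and \eqref{eq:lin}. The remaining parts are not needed for these proofs. Section~5 recovers the controllability result of \cite{BM}, and the appendix shows that Ekeland's principle can also be avoided in Section~3.

\section{The Clarke tangent cone and the defect functional}

We use the sequential definition of the cone (see \cite[Section~2.4]{Clarke}).

\begin{definition}\label{def:cone}
Let $S$ be a closed subset of a Banach space and $\bar z\in S$. A vector $\zeta$ lies in $\TCl_S(\bar z)$ if
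\[
d(z_k+\tau_k\zeta,S)=o(\tau_k)\quad\text{whenever } S\ni z_k\to\bar z\text{ and }\tau_k\to0^+ .
\]
\end{definition}

The base points may be allowed to leave $S$: if $\zeta\in\TCl_S(\bar z)$, then
\begin{equation}\label{eq:offset}
\limsup_{z\to\bar z,\ \tau\to0^+}\frac{d(z+\tau\zeta,S)-d(z,S)}{\tau}\le0 .
\end{equation}
Indeed, choose $s\in S$ with $\|z-s\|\le d(z,S)+\tau^2$. Then $s\to\bar z$, and the quotient is at most $\tau+d(s+\tau\zeta,S)/\tau$.

For $x,y\in\R^n$ put
\[
\varphi_t(x,y)=d(y,F(x,t)),\qquad |(x,y)|_t=l(t)|x|+|y|,
\]
where $|\cdot|$ is the Euclidean norm. The zero set of $\varphi_t$ is $G_t$, and (H2) gives
\begin{equation}\label{eq:lip}
|\varphi_t(a)-\varphi_t(a')|\le|a-a'|_t\qquad(a,a'\in\R^{2n}).
\end{equation}
It follows that
\begin{equation}\label{eq:ptdist}
\varphi_t\text{ is the distance to }G_t\text{ in the norm }|\cdot|_t .
\end{equation}
It is at most this distance by \eqref{eq:lip}, and at least this distance because $\{x\}\times F(x,t)\subset G_t$.

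By (H1), $t\mapsto\varphi_t(z(t))$ is measurable for every simple function $z$. By \eqref{eq:lip} and pointwise approximation, the same is true for every measurable $z$. We can therefore define the \emph{defect}
\[
\Phi(z)=\int_I\varphi_t(z(t))\,dt\qquad(z\in Z).
\]
It satisfies
\begin{equation}\label{eq:Lip}
B=\{\Phi=0\},\qquad \Phi(z)\le\Phi(z')+\|z-z'\| .
\end{equation}
In particular, $B$ is closed, and $\Phi$ is finite if $B\neq\emptyset$. The set $A$ is closed because $C$ is closed and $J:Y\to X$ is continuous. Hence $Q_C$ is closed.

\section{Correction results}\label{sec:correction}

We recall the variational principle in the form that we use.

\begin{theorem}[Ekeland \cite{Ekeland}]\label{thm:ekeland}
Let $(W,d)$ be a complete metric space, $V:W\to[0,\infty)$ a continuous function, $w_0\in W$ and $c>0$. There is $w\in W$ such that $c\,d(w,w_0)\le V(w_0)$ and
\[
V(w)\le V(w')+c\,d(w',w)\quad\text{for all }w'\in W.
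\]
\end{theorem}

The next lemma is the $L^1$ form of Filippov's estimate, which we prove directly. It does not involve the norm of $Z$, and $l=0$ is allowed in it.

\begin{lemma}\label{lem:correction}
Let $(x,y)\in Z$ and $\Phi(x,y)<r<\infty$. There is $u\in Y$ such that
\[
(x+Ju,\,y+u)\in B\qquad\text{and}\qquad\|u\|_1\le e^Lr .
\]
\end{lemma}

\begin{proof}
Let $\omega(t)=\exp\int_t^Tl$. Then $1\le\omega\le e^L$ and $\int_s^T\omega l=\omega(s)-1$, so Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_I\omega\, l\,|Jg|\le\int_I(\omega-1)|g|\qquad(g\in Y).
\end{equation}
Choose $c\in(0,1)$ with $\Phi(x,y)\le cr$. Omitting the argument $t$ of the functions, put
\[
V(u)=\int_I\omega\,\varphi_t(x+Ju,\,y+u)\,dt\qquad(u\in Y).
\]
We have $V(0)\le ce^Lr$, and $V$ is finite and continuous by \eqref{eq:lip}. Let $u$ be the point given by Theorem~\ref{thm:ekeland} with starting point $0$. Then $\|u\|_1\le e^Lr$. Write $(\tilde x,\tilde y)=(x+Ju,y+u)$ and $p=\varphi_t(\tilde x,\tilde y)$. We must show that $p=0$ a.e.

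For every $g\in Y$, \eqref{eq:lip} and \eqref{eq:fubini} yield
\[
0\le V(u+g)-V(u)+c\|g\|_1
\le\int_I\Bigl[\omega\,\varphi_t(\tilde x,\tilde y+g)-\omega p+(\omega-1+c)|g|\Bigr]dt .
\]
Take $g=q\mathbf 1_E$ with $q\in\Q^n$ and $E\subset I$ measurable. The integrand vanishes outside $E$, and $E$ is arbitrary, so
\[
\omega p\le\omega\,\varphi_t(\tilde x,\tilde y+q)+(\omega-1+c)|q|\quad\text{a.e.}
\]
Outside a single null set this holds for all $q\in\Q^n$, and hence, by continuity, for all $q\in\R^n$. Fix $t$ outside that set and take the infimum over $q\in F(\tilde x(t),t)-\tilde y(t)$. For these $q$ the first term on the right is zero, and $\inf|q|=p(t)$. Thus $\omega p\le(\omega-1+c)p$ at $t$. Since $c<1$, we get $p(t)=0$.
\end{proof}

\begin{corollary}\label{cor:dist}
For every $z\in Z$ we have $d(z,B)=\Phi(z)$.
\end{corollary}

\begin{proof}
By \eqref{eq:Lip}, $\Phi(z)\le d(z,B)$. Let $z=(x,y)$ and $\Phi(z)<r<\infty$. The map $F_0(\xi,t)=F(x(t),t)$ does not depend on $\xi$. It satisfies (H1), and it satisfies (H2) with modulus $0$. Its defect at $z$ is $\Phi(z)$. Lemma~\ref{lem:correction} for $F_0$ gives $u$ with $\|u\|_1\le r$ and $y(t)+u(t)\in F(x(t),t)$ a.e. Hence $(x,y+u)\in B$ and $d(z,B)\le r$.
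\end{proof}

\section{Main results}

We begin with the tangent cone to $B$.

\begin{theorem}\label{thm:cone}
Under {\rm(H1)} and {\rm(H2)}, for every $\bar z\in B$,
\[
\TCl_B(\bar z)=\bigl\{\zeta\in Z:\zeta(t)\in\TCl_{G_t}(\bar z(t))\text{ a.e.}\bigr\}.
\]
\end{theorem}

We prove the two inclusions as separate propositions. Only the first is needed for linearization.

\begin{prop}\label{prop:up}
Let $\bar z\in B$, and let $\zeta\in Z$ satisfy $\zeta(t)\in\TCl_{G_t}(\bar z(t))$ a.e. Then
\begin{equation}\label{eq:small}
\Phi(z_k+\tau_k\zeta)=o(\tau_k)\quad\text{whenever }B\ni z_k\to\bar z\text{ and }\tau_k\to0^+ .
\end{equation}
Consequently, $\zeta\in\TCl_B(\bar z)$.
\end{prop}

\begin{proof}
Every subsequence of $(z_k)$ has a further subsequence that converges to $\bar z$ a.e. So it suffices to prove \eqref{eq:small} when $z_k(t)\to\bar z(t)$ a.e. The functions
\[
t\mapsto\tau_k^{-1}\varphi_t\bigl(z_k(t)+\tau_k\zeta(t)\bigr)
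\]
then tend to $0$ a.e., by \eqref{eq:ptdist} and Definition~\ref{def:cone}. Since $\varphi_t(z_k(t))=0$ a.e., \eqref{eq:lip} bounds them by the integrable function $|\zeta(t)|_t$. Dominated convergence gives \eqref{eq:small}, and Corollary~\ref{cor:dist} gives the last assertion.
\end{proof}

\begin{prop}\label{prop:down}
If $\bar z\in B$ and $\zeta\in\TCl_B(\bar z)$, then $\zeta(t)\in\TCl_{G_t}(\bar z(t))$ a.e.
\end{prop}

\begin{proof}
For $a\in\R^{2n}$ and $\tau,\delta>0$ put
\[
D_t(a,\tau)=\frac{\varphi_t(a+\tau\zeta(t))-\varphi_t(a)}{\tau},\qquad
\gamma_\delta(t)=\sup_{|q|<\delta,\ 0<\tau<\delta}D_t(\bar z(t)+q,\tau).
\]
We have $|D_t|\le|\zeta(t)|_t$, and the choice $q=0$ shows that $\gamma_\delta\ge0$ a.e. By continuity, the supremum may be restricted to rational pairs $(q,\tau)$, so $\gamma_\delta$ is measurable. We claim that $\int_I\gamma_\delta\to0$ as $\delta\to0^+$.

Let $\varepsilon>0$ and $K=L+T+\|\zeta\|$. By \eqref{eq:offset} and Corollary~\ref{cor:dist}, for every sufficiently small $\delta$,
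\begin{equation}\label{eq:global}
\int_ID_t(z(t),h)\,dt=\frac{\Phi(z+h\zeta)-\Phi(z)}{h}\le\varepsilon
\quad\text{if }\|z-\bar z\|\le K\delta,\ 0<h<\delta .
\end{equation}
Fix such a $\delta$, and enumerate the rational pairs in the supremum as $(q_i,\tau_i)$, $i\ge1$. Given $N$, choose $h>0$ such that $\tau_i=m_ih$ with positive integers $m_i$ for all $i\le N$. Then $h<\delta$, and telescoping gives
\begin{equation}\label{eq:average}
D_t(\bar z(t)+q_i,\tau_i)=\frac1{m_i}\sum_{j=0}^{m_i-1}D_t\bigl(\bar z(t)+q_i+jh\zeta(t),\,h\bigr).
\end{equation}
Order the finitely many pairs $(i,j)$ with $i\le N$ and $0\le j<m_i$. Let $z(t)$ be the first of the points $\bar z(t)+q_i+jh\zeta(t)$ at which $D_t(\cdot,h)$ is largest. The function $z$ is measurable, since it is defined by comparing finitely many measurable functions. Also $\|z-\bar z\|\le K\delta$, since $|q_i|<\delta$ and $0\le jh<\delta$. By \eqref{eq:average} and \eqref{eq:global},
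\[
\int_I\max_{i\le N}D_t(\bar z(t)+q_i,\tau_i)\,dt\le\int_ID_t(z(t),h)\,dt\le\varepsilon .
\]
Letting $N\to\infty$, we get $\int_I\gamma_\delta\le\varepsilon$ by dominated convergence. This proves the claim.

The functions $\gamma_\delta$ are nonnegative and decrease as $\delta$ decreases, so $\gamma_\delta(t)\to0$ for a.e.\ $t$. For $a\in G_t$, \eqref{eq:ptdist} gives $D_t(a,\tau)=d(a+\tau\zeta(t),G_t)/\tau$ in the norm $|\cdot|_t$. Hence $\zeta(t)\in\TCl_{G_t}(\bar z(t))$ for a.e.\ $t$.
\end{proof}

Theorem~\ref{thm:cone} is proved. The linearization theorem follows from \eqref{eq:small} and Lemma~\ref{lem:correction} alone.

\begin{theorem}\label{thm:lin}
Assume {\rm(H1)} and {\rm(H2)}, let $C$ be closed, and let $\bar z=(\bar x,\dot{\bar x})\in Q_C$. Suppose that $v:I\to\R^n$ is absolutely continuous and
\begin{equation}\label{eq:variation}
v(0)\in\TCl_C(\bar x(0)),\qquad (v(t),\dot v(t))\in\TCl_{G_t}(\bar z(t))\ \text{ a.e.}
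\end{equation}
Then $(v,\dot v)\in\TCl_{Q_C}(\bar z)$.
\end{theorem}

\begin{proof}
Put $\zeta=(v,\dot v)$. Let $z_k=(x_k,\dot x_k)\to\bar z$ in $Q_C$ and $\tau_k\to0^+$. The continuous functions $x_k$ converge uniformly, so $C\ni x_k(0)\to\bar x(0)$. Hence there are vectors $b_k=o(\tau_k)$ with $x_k(0)+\tau_kv(0)+b_k\in C$. The pairs
\[
z_k'=z_k+\tau_k\zeta+(b_k,0)
\]
belong to $A$, and $\Phi(z_k')=o(\tau_k)$ by \eqref{eq:small} and \eqref{eq:Lip}. Lemma~\ref{lem:correction} with $r=\Phi(z_k')+\tau_k^2$ gives $u_k$ with $\|u_k\|_1=o(\tau_k)$ and $z_k'+(Ju_k,u_k)\in B$. This pair is still in $A$, so it lies in $Q_C$. Therefore
\[
d(z_k+\tau_k\zeta,Q_C)\le L|b_k|+(L+1)\|u_k\|_1=o(\tau_k).\qedhere
\]
\end{proof}

\section{Application to local controllability}

For completeness we deduce \cite[Corollary~5.4]{BM}. The proof is the usual argument behind the open mapping principle of Aubin and Frankowska \cite{AF}, written out for the endpoint map.

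Let $M\subset\R^n$ be closed, and let $\bar z=(\bar x,\dot{\bar x})\in Q_C$ satisfy $\bar x(T)\in M$. Put
\[
\mathcal R=\{x(T):(x,\dot x)\in Q_C\},\qquad
\mathcal K=\{(x,\dot x)\in Q_C:x(T)\in M\},
\]
and let $\mathcal R^L$ be the set of endpoints $v(T)$ of the solutions of \eqref{eq:variation}.

\begin{corollary}
Assume {\rm(H1)}, {\rm(H2)} and $\mathcal R^L-\TCl_M(\bar x(T))=\R^n$. Then $0\in\operatorname{int}(\mathcal R-M)$, and there is $\kappa>0$ such that
\[
d\bigl((x,\dot x),\mathcal K\bigr)\le\kappa\,d(x(T),M)
\]
for all $(x,\dot x)\in Q_C$ close enough to $\bar z$.
\end{corollary}

\begin{proof}
Let $W=Q_C\times M$, with the sum metric, and let $\bar w=(\bar z,\bar x(T))$. The map $P((x,\dot x),m)=x(T)-m$ is linear and bounded on the subspace of $Z\times\R^n$ formed by such elements with $x$ absolutely continuous. Write $|\cdot|_{\ell^1}$ for the $\ell^1$ norm of $\R^n$.

By the hypothesis and Theorem~\ref{thm:lin}, each of the $2n$ signed coordinate vectors $\nu$ is the image under $P$ of a vector of this subspace that lies in $\TCl_W(\bar w)$. Hence there are $\rho,K>0$ with the following property. For each such $\nu$, each $\tau\in(0,\rho)$ and each $w\in W$ with $\|w-\bar w\|<\rho$, there is $w'\in W$ with
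\begin{equation}\label{eq:step}
\|w'-w\|\le K\tau,\qquad |Pw'-Pw-\tau\nu|_{\ell^1}\le\tau/2 .
\end{equation}

Let $b\in\R^n$ and $V(w)=|Pw-b|_{\ell^1}$, and suppose that $w_0\in W$ satisfies $\|w_0-\bar w\|+3KV(w_0)<\rho$. Theorem~\ref{thm:ekeland} with $c=1/(3K)$ gives $w\in W$ with $\|w-w_0\|\le3KV(w_0)$. If $Pw\ne b$, choose $\nu$ opposite in sign to a nonzero coordinate of $Pw-b$. For small $\tau$, \eqref{eq:step} gives $V(w')\le V(w)-\tau/2$. This contradicts Ekeland's inequality $V(w)\le V(w')+\tau/3$. Thus $Pw=b$.

Taking $w_0=\bar w$ and $b$ small proves the first assertion. For the second, take $b=0$ and $w_0=((x,\dot x),m)$, where $m$ is a point of $M$ nearest to $x(T)$. Then $w_0\to\bar w$ as $(x,\dot x)\to\bar z$, and the estimate holds with $\kappa=3K\sqrt n$.
\end{proof}

\appendix
\section{Alternative proof for Section \ref{sec:correction}}

The following proof uses Gronwall's inequality in place of Ekeland's principle. It merges the iteration of \cite{Filippov} with the first-index choice from the selection theorem of Kuratowski and Ryll-Nardzewski \cite{KRN}, and assumes neither result.

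\begin{proof}[Alternative proof of Lemma \ref{lem:correction}]
Enumerate $\Q^n$, and choose $\varepsilon_j>0$ with $\Phi(x,y)+2T\sum_{j\ge0}\varepsilon_j\le r$. Start from $(x_0,y_0)=(x,y)$. Given $(x_j,y_j)\in Z$, put $p_j=\varphi_t(x_j,y_j)$, which is integrable by \eqref{eq:lip}. Let $g_j(t)$ be the first $q\in\Q^n$ with
\[
|q|<p_j(t)+\varepsilon_j,\qquad\varphi_t(x_j(t),y_j(t)+q)<\varepsilon_j .
\]
These conditions define a nonempty open subset of $\R^n$ for each $t$, and a measurable subset of $I$ for each $q$. So $g_j$ is well defined and belongs to $Y$. Put $(x_{j+1},y_{j+1})=(x_j+Jg_j,\,y_j+g_j)$.

By \eqref{eq:lip}, $p_{j+1}\le\varepsilon_j+l\,J|g_j|$. Hence $s_N=\sum_{j\le N}|g_j|$ satisfies
\[
s_N\le p_0+2\sum_{j\ge0}\varepsilon_j+l\,Js_N,
\qquad\text{and so}\qquad
(Js_N)(t)\le r+\int_0^tl\,Js_N .
\]
Gronwall's inequality gives $\|s_N\|_1\le e^Lr$. Thus $u=\sum_jg_j$ converges in $Y$ and $\|u\|_1\le e^Lr$. Finally,
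\[
\Phi(x+Ju,y+u)=\lim_j\|p_{j+1}\|_1\le\lim_j\bigl(T\varepsilon_j+L\|g_j\|_1\bigr)=0.\qedhere
\]
\end{proof}

\end{document}
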